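# Optimal actuators for the dissipative algebraic Riccati equation: a threshold at the number of outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the input matrix of a linear-quadratic regulator, with $p$ columns and a bound on its Frobenius norm, is a nonconvex problem. We study it for systems with $q$ outputs and a dissipative state matrix, $A+A^T\prec0$. We show that every input matrix can be replaced by one with $q$ columns, no larger norm, and a Riccati solution that is no larger in the semidefinite order. For a weighted trace criterion and $p\ge q$, the convex relaxation is therefore exact for every budget. The optimal design is unique up to an orthogonal change of inputs, and the problem can be solved to any accuracy in polynomial time. For $p>q$ every local minimizer is global, whereas for $p=q=1$ there can be exponentially many that are not. For every fixed $p<q$ the problem is (weakly) NP-hard. If the field of values of $A$ lies in a fixed sector, one rational Krylov subspace with polylogarithmically many blocks yields a nearly optimal actuator and a stabilizing feedback for all budgets. For detectable nondissipative systems, the rank bound, the uniqueness and the absence of spurious minimizers hold with $q$ replaced by an inertia index.

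## 1 Introduction

Consider the algebraic Riccati equation
$$
\mathcal R_G(X):=AX+XA^T-XGX+C^TC=0,\qquad G=BB^T, \tag{1}
$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{q\times n}$. Its stabilizing solution $X(G)$ is the optimal linear-quadratic cost matrix of the system $\dot x=A^Tx+Bu$, $y=Cx$. It is also the stationary error covariance of the Kalman–Bucy filter for a process with drift matrix $A$, driven by $q$ noise sources through $C^T$ and observed by the $p$ sensors $B^T$. In large-scale applications $q\ll n$.

The matrix $B$ is often a design variable. Given a weight $W\succ0$ and a budget $\beta>0$, one looks for
$$
J_p^*:=\min\{J(BB^T):\ B\in\mathbb R^{n\times p},\ \|B\|_F^2\le\beta\},\qquad J(G):=\operatorname{trace}(WX(G)). \tag{2}
$$
In the filtering interpretation, $\beta$ is the total signal-to-noise ratio.

Problem (2) is not convex. The closest earlier work is that of Belabbas [2], who characterized the stationary points among matrices $B$ with orthogonal columns of equal length. He proved that the local minimizer is essentially unique when $A$ is stable, the weights are positive definite and generic, and the budget is sufficiently small. If the number of columns is left free, problems of this kind become convex; see, e.g., [11, 17]. The relaxed solution need not have low rank, however. For a Gramian criterion, Trélat and Zuazua [18] show that it has full rank whenever $A$ is symmetric. Actuators with a prescribed geometric form are studied in [1, 9, 12], and selection from a finite list of sensors is known to be hard [20]. We know of no earlier result that solves (2) globally, for prescribed $p<n$ and all budgets, on a broad class of systems.

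Our starting point is the projected Newton–Kleinman method of Palitta [14]. For dissipative $A$, that is $A+A^T\prec0$, all its iterates lie in a Krylov subspace generated by $A$ and $C^T$ alone, so the work per step is governed by $q$ and hardly depends on $p$. This suggests asking whether the best attainable *solution* is also governed by $q$. It is. For dissipative $A$ we prove the following.

- Every $B$ is dominated by a matrix $\widetilde B$ with $q$ columns: $\|\widetilde B\|_F\le\|B\|_F$ and $X(\widetilde B\widetilde B^T)\preceq X(BB^T)$ (Theorem 5).
- If $p\ge q$, problem (2) is equivalent to a convex problem with a unique solution, and it can be solved to any accuracy in polynomial time (Theorems 7 and 13).
- If $p>q$, every stationary point is a global minimizer or has a direction of negative curvature (Theorem 9).
- If $p=q$, a stationary point with $CB$ nonsingular is a global minimizer exactly when the plant is minimum phase (Theorem 10). For $p=q=1$ there can be $2^{n-1}-1$ pairs $\pm B$ of spurious local minimizers (Example 3).
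- For every fixed $p<q$, problem (2) is weakly NP-hard (Theorem 14).

These results complement [2], where $C^TC\succ0$ and hence $q\ge n$.

Two ingredients are classical. The transformation behind Theorem 5 is the passage to a minimum-phase spectral factor through an extremal solution of a linear matrix inequality [19]. Theorem 9 uses the principle that rank-deficient local minimizers of a factored convex problem are global [3, 8]. The new observations are that dissipativity makes the first operation reduce the budget, and that it bounds the multiplicity of every nonzero eigenvalue of $\nabla J$ by $q$.

Section 2 recalls the convex relaxation and gives a perturbation estimate. The rank reduction is proved in section 3.1, and stationary points are analyzed in section 3.2. Section 3.3 shows that the whole design can be carried out in one rational Krylov subspace. Section 4 contains the complexity results, section 5 gives examples that delimit the theorems, and section 6 concludes. The hardness proof is in the Appendix.

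We write $\preceq$ for the semidefinite order and $\langle X,Y\rangle=\operatorname{trace}(Y^TX)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The field of values of $A$ is $\mathcal F(A)$. Whenever $A$ is dissipative we fix $\mu>0$ and define $\kappa,\xi$ by
$$
A+A^T\preceq-2\mu I,\qquad \kappa=\|A\|/\mu,\qquad \xi=\|C\|^2/(2\mu).
$$

## 2 The design problem and its convex relaxation

The following hypothesis is always in force. Its last part holds automatically when $A$ is dissipative.

**Assumption 1.** $C\ne0$, $W\succ0$, $\beta>0$, and the system $\dot x=A^Tx$, $y=Cx$ is detectable.

Let $\mathcal D$ be the set of $G\succeq0$ for which (1) has a positive semidefinite solution, and set $J=+\infty$ outside $\mathcal D$. We recall some standard facts [10]. One has $BB^T\in\mathcal D$ if and only if $(A^T,B)$ is stabilizable. In that case the positive semidefinite solution $X=X(G)$ is unique, the matrix $A_G:=A-XG$ is stable, and
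$$
x_0^TX(G)x_0=\min_{u\in L^2}I_\infty,\qquad I_t:=\int_0^t(\|Cx\|^2+\|u\|^2),\qquad \dot x=A^Tx+Bu,\quad x(0)=x_0. \tag{3}
$$
By the implicit function theorem, $\mathcal D$ is relatively open in the semidefinite cone and $X(\cdot)$ is smooth.

In terms of $v=Bu\in\operatorname{Range}(G)$, the control cost in (3) is $v^TG^\dagger v$, which is jointly convex in $(v,G)$ and nonincreasing in $G$. Hence $X(\cdot)$ is convex and nonincreasing, in the semidefinite order, on the convex set $\mathcal D$. Dropping the bound on the rank gives the convex problem
$$
J^*:=\min\{J(G):\ G\succeq0,\ \operatorname{trace}G\le\beta\}\le J_p^*. \tag{4}
$$
Its value is finite because $\beta I/n\in\mathcal D$. The sublevel sets of $J$ are closed: if $G_k\to G$ and $J(G_k)$ is bounded, a subsequence of $X(G_k)$ converges to a positive semidefinite solution of (1) for $G$. Thus the minimum in (4) is attained, and so is that in (2) when it is finite.

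For $G\in\mathcal D$ define $\Lambda\succ0$ and $M=M(G)$ by
$$
A_G^T\Lambda+\Lambda A_G+W=0,\qquad M=X\Lambda X. \tag{5}
$$
Then $\operatorname{Ker}M=\operatorname{Ker}X$. Since $C\neq0$, the largest eigenvalue $\lambda_1$ of $M$ is positive. The gradient formula below is known; see [2].

**Lemma 2.** *One has $\nabla J(G)=-M(G)$. A matrix $G\in\mathcal D$ solves (4) if and only if $\operatorname{trace}G=\beta$ and $MG=\lambda_1G$.*

*Proof.* Differentiating (1) gives
$$
A_G\dot X+\dot XA_G^T=X\dot GX. \tag{6}
$$
Taking the inner product with $\Lambda$ yields $\langle W,\dot X\rangle=-\langle M,\dot G\rangle$. By convexity, a feasible $G$ is optimal exactly when it maximizes $\langle M(G),\cdot\rangle$ over the feasible set. That maximum is $\beta\lambda_1$, and the maximizers are as stated. ∎

For every symmetric $Z$, differentiating $x^TZx$ along a trajectory gives
$$
I_t=x_0^TZx_0-x(t)^TZx(t)+\int_0^t\big(\|u+B^TZx\|^2+x^T\mathcal R_G(Z)x\big). \tag{7}
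$$
Inserting first the optimal control and then $u=-B^TZx$, we obtain the comparison rules
$$
\mathcal R_G(Z)\succeq0\ \Rightarrow\ Z\preceq X(G),\qquad\quad Z\succeq0,\ \mathcal R_G(Z)\preceq0\ \Rightarrow\ X(G)\preceq Z \tag{8}
$$
for $G\in\mathcal D$. If $A$ is dissipative, then $\mathcal D$ is the whole cone and (8) gives $X(G)\preceq\xi I$.

**Lemma 3.** *Let $A$ be dissipative, $G=BB^T$ and $\|G\|\le\beta$. Suppose that $Z\succeq0$, $\|\mathcal R_G(Z)\|\le\rho$ and $\theta:=\rho\beta/\mu^2<1$. Then $A-ZG$ is stable, and the cost matrix $X_Z$ of the feedback $u=-B^TZx$ satisfies*
$$
\frac{Z-(\rho/\mu)I}{1+\theta}\preceq X(G)\preceq X_Z\preceq\frac{Z+(\rho/\mu)I}{1-\theta}.
$$

*Proof.* Along any trajectory, $\frac d{dt}\|x\|^2\le-\mu\|x\|^2+(\beta/\mu)\|u\|^2$. Therefore
$$
\int_0^t\|x\|^2\le\|x_0\|^2/\mu+\beta I_t/\mu^2, \tag{9}
$$
and the residual term in (7) has modulus at most $(\rho/\mu)\|x_0\|^2+\theta I_t$.

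For $u=-B^TZx$, identity (7) gives $(1-\theta)I_t\le x_0^TZx_0+(\rho/\mu)\|x_0\|^2$. This is the upper bound. By (9) it also shows that every closed-loop trajectory lies in $L^2$, which proves stability. The lower bound follows from (7) with the optimal control and $t\to\infty$. ∎

The lemma and its proof hold unchanged for complex data, with conjugate transposes.

## 3 A rank reduction principle

Let $\mathcal N$ be a subspace of $\operatorname{Ker}C$ of largest dimension such that
$$
v^TAv<0\qquad\text{for all }0\ne v\in\mathcal N,
$$
and set $\nu:=n-\dim\mathcal N$. Thus $\nu$ is the rank of $C$ plus the number of nonnegative eigenvalues of the compression of $A+A^T$ to $\operatorname{Ker}C$. If $A$ is dissipative, then $\mathcal N=\operatorname{Ker}C$ and $\nu=\operatorname{rank}C\le q$. If $A+A^T$ has $d$ nonnegative eigenvalues, then $\nu\le q+d$. Unless stated otherwise, $A$ need not be stable.

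### 3.1 Reduction to $\nu$ inputs

**Lemma 4.** *Let $G\in\mathcal D$ and $X=X(G)$. Suppose that $P\succeq0$, $CP=0$ and $\widetilde G:=G+A^TP+PA\succeq0$. Then $\widetilde G\in\mathcal D$ and $X(\widetilde G)=(I+XP)^{-1}X\preceq X$.*

*Proof.* The matrix $S=I+XP$ is nonsingular, and
$$
\widetilde X:=S^{-1}X=XS^{-T}=X^{1/2}(I+X^{1/2}PX^{1/2})^{-1}X^{1/2}
$$
satisfies $0\preceq\widetilde X\preceq X$. Since $SC^T=C^T$,
$$
S\,\mathcal R_{\widetilde G}(\widetilde X)\,S^T=SAX+XA^TS^T-X\widetilde GX+C^TC=\mathcal R_G(X)=0.
$$
Hence $\widetilde X$ is the positive semidefinite solution for $\widetilde G$. ∎

**Theorem 5.** *For every $G\in\mathcal D$ there is $\widetilde G\in\mathcal D$ with*
$$
\operatorname{rank}\widetilde G\le\nu,\qquad\operatorname{trace}\widetilde G\le\operatorname{trace}G,\qquad X(\widetilde G)\preceq X(G).
$$
*If $A$ is dissipative, $\widetilde G$ can be chosen so that, in addition,*
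$$
\|G-\widetilde G\|_*\le\kappa\,(\operatorname{trace}G-\operatorname{trace}\widetilde G). \tag{10}
$$

*Proof.* Choose $\mu_0>0$ with $v^TAv\le-\mu_0\|v\|^2$ on $\mathcal N$, taking $\mu_0=\mu$ in the dissipative case. Consider the closed set
$$
\mathcal P=\{P\succeq0:\ \operatorname{Range}(P)\subseteq\mathcal N,\ G+A^TP+PA\succeq0\},
$$
which contains $0$. Every $P\in\mathcal P$ satisfies
$$
0\le\operatorname{trace}(G+A^TP+PA)\le\operatorname{trace}G-2\mu_0\operatorname{trace}P, \tag{11}
$$
so $\mathcal P$ is compact. Let $P\in\mathcal P$ have maximal trace, and set $\widetilde G=G+A^TP+PA$. Lemma 4, inequality (11) and the bound $\|A^TP+PA\|_*\le2\|A\|\operatorname{trace}P$ give every assertion except the rank bound.

Suppose that $\operatorname{rank}\widetilde G>\nu$, and take $s>0$ outside the spectrum of $A$. The space $(sI-A^T)\mathcal N$ has dimension $n-\nu$, so there is $0\ne v\in\mathcal N$ with
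$$
g:=(sI-A^T)v\in\operatorname{Range}(\widetilde G).
$$
For this vector,
$$
A^Tvv^T+vv^TA=\frac{(2sv-g)(2sv-g)^T-gg^T}{2s}\succeq-\frac{gg^T}{2s}.
$$
Since $g$ lies in the range of $\widetilde G$, we have $\widetilde G-t\,gg^T/(2s)\succeq0$ for small $t>0$. Hence $P+tvv^T\in\mathcal P$, contradicting maximality. ∎

The comparison is in the semidefinite order, so the smaller actuator is at least as good from every initial state. In particular, $\nu$ inputs suffice for any monotone criterion, including the worst-case cost $\|X\|$ used in [12].

The next statement is the counterpart of Theorem 5 for the gradient.

**Proposition 6.** *Let $G\in\mathcal D$. Then*
$$
v^T(AM+MA^T)v=v^TXWXv\qquad\text{for all }v\in\operatorname{Ker}C. \tag{12}
$$
*The eigenspace of any positive eigenvalue of $M$ meets $\mathcal N$ only at $0$, and so has dimension at most $\nu$.*

*Proof.* Equation (1) reads $AX=-XA_G^T-C^TC$. Multiplying on the right by $\Lambda X$, adding the transpose and using (5), we get
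$$
AM+MA^T=XWX-C^TC\Lambda X-X\Lambda C^TC.
$$
This proves (12). If $v\in\mathcal N$ and $Mv=\lambda v$ with $\lambda>0$, then (12) gives $2\lambda\,v^TAv\ge0$, so $v=0$. ∎

**Theorem 7.** *Problem (4) has exactly one solution $G_*$, and $\operatorname{rank}G_*\le\nu$. For every $p\ge\nu$ one has $J_p^*=J^*$, and the minimizers of (2) are precisely the matrices $B$ with $BB^T=G_*$.*

*Proof.* By Lemma 2 and Proposition 6, every solution of (4) has rank at most $\nu$. Only uniqueness remains to be shown.

Let $G\pm E$ be two solutions. Convexity of $X(\cdot)$ holds in the semidefinite order, and $J$ is constant on the segment between them. Since $W\succ0$, the map $X(\cdot)$ is affine there:
$$
X(G+tE)=X+tD,\qquad|t|\le1.
$$
From $X\pm D\succeq0$ we get $\operatorname{Ker}X\subseteq\operatorname{Ker}D$, so $D=NX=XN^T$ for some $N$. The coefficients of $t$ and $t^2$ in $\mathcal R_{G+tE}(X+tD)=0$ give
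$$
XEX=A_GD+DA_G^T,\qquad DGD+DEX+XED=0.
$$
Put $U=NXN^T\succeq0$. The first relation gives $DEX=NA_GXN^T+UA_G^T$. Substituting in the second, and using $A_GX+XA_G^T+XGX=-C^TC$, we obtain
$$
A_GU+UA_G^T=NC^TCN^T\succeq0.
$$
As $A_G$ is stable, $U\preceq0$. Thus $U=0$, so $D=0$ and $XEX=0$. By Lemma 2, the ranges of $G\pm E$ lie in $\operatorname{Range}(X)$. Hence $E=0$. ∎

When $\nu=1$, for instance for a dissipative system with one output, the constraint of [2] can also be handled for every $p$ and every gain.

**Corollary 8.** *Let $\nu=1$, $1\le p<n$ and $\gamma>0$. The minimum of $J(BB^T)$ subject to $B^TB=\gamma I_p$ equals the minimum of $J$ on the convex set $\{0\preceq G\preceq\gamma I,\ \operatorname{trace}G=p\gamma\}$.*

*Proof.* A minimizer $G$ on the convex set maximizes $\langle M(G),\cdot\rangle$ there. If $\operatorname{rank}M\ge p$, the $p$-th eigenvalue of $M$ is simple by Proposition 6. The only maximizer is then $\gamma$ times the projector onto the $p$ dominant eigenvectors.

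If $\operatorname{rank}M<p$, then $G$ acts as $\gamma I$ on $\operatorname{Range}(M)=\operatorname{Range}(X)$. Replace $G$ by $\gamma$ times an orthogonal projector of rank $p$ whose range contains this space. This changes neither $XGX$ nor $X$. ∎

### 3.2 Stationary points

Let $f(B)=J(BB^T)$, so that $\nabla f(B)=-2MB$. We call $B$ *stationary* if $f(B)<\infty$ and $B$ is a critical point of $f$ on the sphere $\|B\|_F^2=\beta$. This means that
$$
MB=\lambda B\qquad\text{for some }\lambda\ge0. \tag{13}
$$
For $p\ge\nu$, Lemma 2 and Theorem 7 show that such a point is a global minimizer if and only if $\lambda=\lambda_1$.

**Theorem 9.** *Let $p>\nu$, and let $B$ be stationary but not a global minimizer. Then there is a great circle $B(t)$ with $B(0)=B$ and*
$$
\frac{d^2}{dt^2}f(B(t))\Big|_{t=0}=-2\beta(\lambda_1-\lambda)<0.
$$
*Every local minimizer of (2) is global.*

*Proof.* There is a unit vector $z\in\mathbb R^p$ with $XBz=0$. Indeed, if $\lambda>0$, then $\operatorname{rank}B\le\nu<p$ by Proposition 6, and if $\lambda=0$, then $XB=0$.

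Let $w$ be a unit eigenvector of $M$ for $\lambda_1>\lambda$. Then $w^TB=0$, and
$$
B(t)=\cos t\,B+\sqrt\beta\,\sin t\,wz^T
$$
is a great circle. For $G(t)=B(t)B(t)^T$ we have, at $t=0$,
$$
X\dot GX=0,\qquad\ddot G=2(\beta ww^T-G).
$$
By (6), $\dot X=0$. A second differentiation of (1) therefore gives $A_G\ddot X+\ddot XA_G^T=X\ddot GX$. The second derivative of $f$ is thus $-\langle M,\ddot G\rangle=-2\beta(\lambda_1-\lambda)$.

Finally, a local minimizer with $\|B\|_F^2<\beta$ would satisfy $MB=0$, hence $XB=0$. The same computation along $B+twz^T$ gives the second derivative $-2\lambda_1<0$, which excludes it. ∎

For $p=q$ the position of $\lambda$ in the spectrum of $M$ can be read off from the plant. Its *zeros* are the roots of
$$
\det\begin{bmatrix}sI-A^T&B\\C&0\end{bmatrix},
$$
and it is *minimum phase* if they all lie in the open left half plane.

**Theorem 10.** *Let $A$ be dissipative, let $p=q$, and let $B$ be stationary with $CB$ nonsingular. Then the plant has no zero on the imaginary axis. The number of its zeros in the open right half plane equals the number of eigenvalues of $M$ greater than $\lambda$, both counted with multiplicity. In particular, $B$ is a global minimizer if and only if the plant is minimum phase.*

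*Proof.* If $\lambda=0$, then $XB=0$, and $B^T\mathcal R_G(X)B=0$ gives $CB=0$. Hence $\lambda>0$.

Let the columns of $U$ be a basis of $\operatorname{Ker}C$. The matrix $[U,B]$ is nonsingular, so $A^TU=UF+BH$ for some $F$ and $H$. In the basis $[U,B]$, the determinant above is $\pm\det(CB)\det(sI-F)$. The zeros are therefore the eigenvalues of $F$.

Put $P=\lambda I-M$ and $\widehat P=U^TPU$. Since $PB=0$, the matrices $P$ and $\widehat P$ have the same number of negative eigenvalues. By (12),
$$
F^T\widehat P+\widehat PF=U^T(AP+PA^T)U=\lambda U^T(A+A^T)U-U^TXWXU\prec0.
$$
By the inertia theorem [13], this strict inequality implies that $F$ has no imaginary eigenvalues, and that it has as many eigenvalues with positive real part as $\widehat P$ has negative eigenvalues. ∎

### 3.3 The rational Krylov subspace

Let $A$ be dissipative. Given shifts $s_1,\dots,s_m>0$, let the columns of $V$ be an orthonormal basis of
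$$
\operatorname{Range}([v_0,\dots,v_m]),\qquad v_0=C^T,\quad v_i=(A-s_iI)^{-1}v_{i-1}.
$$
Set $T=V^TAV$ and $\widehat C=CV$, so that $T+T^T\preceq-2\mu I$. Let $Y(\widehat G)$ be the stabilizing solution of (1) with data $T,\widehat G,\widehat C$. This is the usual Galerkin projection [14, 16].

We first bound its residual independently of $G$. The comparison with the ADI iteration is borrowed from the Lyapunov case [5]. Write $r_i(z)=\prod_{j\le i}(z+s_j)/(z-s_j)$.

**Lemma 11.** *For every $G\succeq0$, the matrix $Y=Y(V^TGV)$ satisfies*
$$
\|\mathcal R_G(VYV^T)\|\le\xi\,\|A\|\,\|r_m(T)\|.
$$

*Proof.* Let $F=(I-VV^T)AV$. The residual is $FYV^T+VYF^T$, and its norm is $\|FY\|$ because $V^TF=0$. The relation $Av_i=v_{i-1}+s_iv_i$ gives, for $1\le i\le m$,
$$
FV^Tv_i=0,\qquad V^Tv_i=\prod_{j\le i}(T-s_jI)^{-1}\widehat C^T.
$$
The matrix $Z_i=(T-s_iI)^{-1}r_{i-1}(T)\widehat C^T$ is a linear combination of $V^Tv_1,\dots,V^Tv_i$. Hence $FZ_i=0$.

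The Lyapunov solution $Y_0=Y(0)$ satisfies
$$
(T-sI)Y_0(T-sI)^T-(T+sI)Y_0(T+sI)^T=2s\,\widehat C^T\widehat C.
$$
Telescoping gives $Y_0=r_m(T)Y_0r_m(T)^T+\sum_i2s_iZ_iZ_i^T$. Since $0\preceq Y\preceq Y_0\preceq\xi I$, we have $Y^2\preceq\xi Y\preceq\xi Y_0$. Therefore
$$
\|FY\|^2\le\xi\,\|FY_0F^T\|\le\xi^2\|A\|^2\|r_m(T)\|^2.\qquad∎
$$

**Theorem 12.** *Let $A$ be dissipative with $\mathcal F(A)\subseteq\{z:|\arg(-z)|\le\vartheta\}$, $\vartheta<\pi/2$, and let $0<\varepsilon\le1$. Put*
$$
\ell=1+\lfloor\log_2\kappa\rfloor,\qquad k=\Big\lceil\frac{5}{4\cos\vartheta}\ln\frac{620\,q\kappa}{\varepsilon^3}\Big\rceil,\qquad m=k\ell,
$$
*and use each of the shifts $\mu,2\mu,\dots,2^{\ell-1}\mu$ exactly $k$ times. For any $W\succ0$ and $\beta>0$, let $\widehat B$ solve (2) with $q$ columns, data $T,\widehat C,V^TWV$, and budget*
$$
\widehat\beta=\min\{\beta,\ 16\|C\|_F^2/(\varepsilon\xi)^2\}.
$$
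*Set $B=V\widehat B$ and $Z=VY(\widehat B\widehat B^T)V^T$. Then $\|B\|_F^2\le\beta$, the matrix $A-ZBB^T$ is stable, and*
$$
J(BB^T)\le\operatorname{trace}(WX_Z)\le J^*+\varepsilon\,\xi\operatorname{trace}W.
$$

*Proof.* Let $z\in\mathcal F(T)\subseteq\mathcal F(A)$. Every factor of $r_m(z)$ has modulus at most one. Since $\mu\le|z|\le\|A\|$, some shift satisfies $s\le|z|<2s$, and for this shift
$$
\Big|\frac{z+s}{z-s}\Big|^2\le\frac{1-\frac45\cos\vartheta}{1+\frac45\cos\vartheta}\le e^{-\frac85\cos\vartheta}.
$$
The Crouzeix–Palencia inequality $\|r_m(T)\|\le(1+\sqrt2)\max_{\mathcal F(T)}|r_m|$ of [4] gives $\|r_m(T)\|\le\varepsilon^3/(256q\kappa)$. By Lemma 11, Lemma 3 applies to the Galerkin solution for every $G$ of trace at most $\widehat\beta$, with
$$
\frac\rho\mu=\frac{\xi\varepsilon^3}{256q},\qquad\theta=\frac{\rho\widehat\beta}{\mu^2}\le\frac\varepsilon8.
$$
Here we used $\|C\|_F^2\le2q\mu\xi$.

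Let $w=\xi\operatorname{trace}W$, which bounds all values of $J$ and of its projected counterpart. Let $G'$ solve (4) with budget $\widehat\beta$. We claim that
$$
J(G')\le J^*+\varepsilon w/4.
$$
This is clear if $\widehat\beta=\beta$. Otherwise $\gamma C^T$, with $\gamma=4/(\varepsilon\xi)$, is admissible for the budget $\widehat\beta$. Its Riccati solution is at most $I/\gamma$ by (8), so $J(G')\le\varepsilon w/4$.

By Theorem 7, $\widehat B\widehat B^T$ solves the projected convex problem, for which $V^TG'V$ is feasible. The lower bound of Lemma 3, applied to $G'$, gives
$$
\operatorname{trace}(WZ)\le\operatorname{trace}\big(WVY(V^TG'V)V^T\big)\le J(G')+\tfrac{33}{256}\varepsilon w.
$$
Applied to $BB^T$, Lemma 3 gives stability and
$$
\operatorname{trace}(WX_Z)\le\operatorname{trace}(WZ)+\tfrac87\cdot\tfrac{33}{256}\varepsilon w.
$$
The three error terms sum to less than $\varepsilon w$. ∎

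For fixed $\vartheta$, and in particular for symmetric $A$, the space has dimension $O(q\log(2\kappa)\log(2q\kappa/\varepsilon))$. It depends on neither $W$ nor $\beta$. The reference value $J^*$ is the optimum over input matrices with any number of columns.

## 4 Complexity results

In this section the data $A,C,W,\beta$ are rational, and running times refer to the Turing model.

**Theorem 13.** *If $A$ is dissipative and $p\ge q$, a rational $B\in\mathbb R^{n\times p}$ with $\|B\|_F^2\le\beta$ and $J(BB^T)\le J_p^*+\varepsilon$ can be computed in time polynomial in $p$, the length of the data and $\log(1/\varepsilon)$.*

*Proof.* We use the following result [7, Section 4.3]. Given a weak membership oracle for a convex body, an inscribed ball and a circumscribed ball, a linear function can be optimized over the body to accuracy $\delta$ in time polynomial in the length of these data and $\log(1/\delta)$. We replace $\mu$ by a rational lower bound, and $\xi,\kappa$ by rational upper bounds, all of polynomial length.

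*Evaluation of $J$.* Let $G$ be rational and feasible for (4). By (8), $J(G)$ is the maximum of $\langle W,Z\rangle$ on the convex set
$$
\{Z=Z^T:\ \mathcal R_G(Z)\succeq0,\ \|Z\|\le\xi+2\mu/\beta\}.
$$
Membership is a rational semidefiniteness test. Since $\mathcal R_G(-\mu I/\beta)\succeq(\mu^2/\beta)I$, the set contains an explicit ball about $-\mu I/\beta$ whose radius has polynomial length. Thus $J(G)$ can be evaluated to any accuracy in polynomial time.

*A Lipschitz bound.* Apply (9) to the optimal trajectories starting from the columns of $W^{1/2}$. This gives $\operatorname{trace}\Lambda\le(1/\mu+\beta\xi/\mu^2)\operatorname{trace}W$. By Lemma 2, $J$ is Lipschitz in the nuclear norm on the feasible set, with constant
$$
L=\xi^2(1/\mu+\beta\xi/\mu^2)\operatorname{trace}W.
$$

*Optimization.* Let $\tau=\varepsilon/(4\beta)$. Apply the cited result to a truncated epigraph of $J(G)+\tau\operatorname{trace}G$ over the feasible set of (4). Moving the output slightly towards $\beta I/(2n)$ if necessary, we obtain a feasible $G$ that minimizes this function up to any prescribed $\delta>0$. In particular, $J(G)\le J^*+\varepsilon/4+\delta$.

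*Truncation.* Comparing $G$ with the matrix $\widetilde G$ of Theorem 5 gives $\operatorname{trace}G-\operatorname{trace}\widetilde G\le\delta/\tau$. By (10), the spectral truncation $G_q$ of $G$ to rank $q$ satisfies $\|G-G_q\|_*\le\kappa\delta/\tau$. It is feasible, and
$$
J(G_q)\le J^*+\varepsilon/4+\delta(1+L\kappa/\tau).
$$
Choose $\delta$ so that the last term is $\varepsilon/4$. An approximate symmetric eigendecomposition of $G$, computed with polynomially many bits, then gives a rational $B$ with $\|B\|_F^2\le\beta$ and a further error of at most $\varepsilon/2$. ∎

Removing a single input changes the complexity.

**Theorem 14.** *Fix integers $1\le p<q$. It is NP-hard to decide whether $J_p^*$ is at most a given rational number, even when $A+A^T=-I$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with the guarantee of Theorem 13 exists for this pair $(p,q)$.*

The proof is in the Appendix. It reduces from Subset Sum, so it establishes hardness in the weak sense only.

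## 5 Examples

**Example 1 (the rank $q$ is needed).** Let $A=-I$, $C=[I_q,0]$ and $W=I$. Since $X(G)\preceq X(0)=C^TC/2$, the range of $G_*$ lies in that of $C^T$. By uniqueness, $G_*$ is invariant under the orthogonal transformations of this space. Hence $G_*=(\beta/q)C^TC$, and $J_p^*>J^*$ for $p<q$.

**Example 2 (stability alone is not enough).** Take a stable observable system with $q=1$, and any $G\succ0$. Then $M\succ0$. With $S=M^{1/2}$, replace $A,C,G,W$ by
$$
S^{-1}AS,\qquad CS^{-1},\qquad SGS,\qquad SWS.
$$
The matrices $X$ and $\Lambda$ become $S^{-1}XS^{-1}$ and $S\Lambda S$, so $M$ becomes $I$. By Lemma 2 and Theorem 7, $SGS$ is the unique solution of (4) for $\beta=\operatorname{trace}(SGS)$. This stable system has one output and needs $n$ inputs to attain $J^*$.

**Example 3 (exponentially many spurious minimizers).** Let $n\ge2$, $p=q=1$, $W=I$, $R=8n^2$, and
$$
A=-\operatorname{diag}(a_1,\dots,a_n),\qquad C=[c_1,\dots,c_n],\qquad a_j=R^{2j},\quad c_j=R^j.
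$$
We show that, for all sufficiently large $\beta$, problem (2) has at least $2^{n-1}-1$ pairs $\pm b$ of local minimizers that are not global. The construction uses the classical fact that unstable zeros limit the performance of cheap control [15]. Write
$$
h_b(s)=C(sI-A)^{-1}b=\sum_j\frac{c_jb_j}{s+a_j}.
$$

*A barrier.* Suppose that $h_b(a_j)=0$, and set $v=(a_jI-A)^{-1}C^T$. For every control in $L^2$,
$$
\int_0^\infty e^{-a_jt}y(t)\,dt=v^Tx_0.
$$
The Cauchy–Schwarz inequality gives $X(bb^T)\succeq2a_jvv^T$. Hence $f(b)\ge2a_jv_j^2=1/2$.

*Points below the barrier.* Let $z_l=R^{2l+1}$ for $1\le l<n$. By interlacing,
$$
\widetilde h(s):=\frac{\prod_l(s+z_l)}{\prod_j(s+a_j)}=\sum_j\frac{\rho_j}{s+a_j}\qquad\text{with all }\rho_j>0.
$$
For $S\subseteq\{1,\dots,n-1\}$ define
$$
\chi(s)=\prod_{l\in S}\frac{s-z_l}{s+z_l},\qquad\widetilde c_j=c_j\chi(a_j),\qquad b_j=\rho_j/\widetilde c_j.
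$$
Since $\chi(-s)=1/\chi(s)$, comparing residues gives $h_b=\chi\widetilde h$.

The Pick matrix $\Pi_{ij}=(c_ic_j-\widetilde c_i\widetilde c_j)/(a_i+a_j)$ is positive semidefinite, because $\chi$ is analytic and bounded by one in the right half plane. Moreover,
$$
(\Pi b)_i=c_ih_b(a_i)-\widetilde c_i\widetilde h(a_i)=0,
$$
and
$$
\operatorname{trace}\Pi=\frac12\sum_j\big(1-\chi(a_j)^2\big)\le\frac12\sum_{j,l}\frac{4a_jz_l}{(a_j+z_l)^2}\le\frac{2n^2}R=\frac14.
$$
Let $D=\operatorname{diag}(\widetilde c_j^{\,2}/\rho_j)\succ0$ and $\gamma=\sqrt\beta/\|b\|$. Then $(\Pi+D/\gamma)\gamma b=\widetilde c$, so
$$
\mathcal R_{\gamma^2bb^T}(\Pi+D/\gamma)=2AD/\gamma\prec0.
$$
By (8), $f(\gamma b)\le1/4+\operatorname{trace}(D)/\gamma$. For large $\beta$ this is less than $1/2$ for every $S$.

*Counting.* Minimize $f$ on the compact set
$$
\{b':\ \|b'\|^2\le\beta,\ \chi(a_j)h_{b'}(a_j)\ge0\text{ for all }j\}.
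$$
The minimum is below $1/2$, so all the sign constraints are strict at a minimizer $b_S$. Thus $b_S$ is a local minimizer of (2).

The function $h_{b_S}$ has opposite signs at $a_j$ and $a_{j+1}$ exactly when $j\in S$. Hence the pairs $\pm b_S$ are distinct, and for $S\ne\emptyset$ the plant has a positive zero. A global minimizer $b$ satisfies $Cb\ne0$ by Lemma 2 and Proposition 6, so it is minimum phase by Theorem 10. No $b_S$ with $S\neq\emptyset$ is therefore global.

In this example a second column leaves the optimal value unchanged by Theorem 7, and removes every spurious minimizer by Theorem 9.

## 6 Conclusions

For a dissipative system, the number of outputs determines how many actuators can be useful under a Frobenius norm budget. It also separates the polynomially solvable design problems from the NP-hard ones, and one further column removes all spurious local minimizers. For sectorial matrices, a nearly optimal design and a stabilizing feedback can be found in a small rational Krylov subspace that does not depend on the budget.

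The results concern actuators whose shape is otherwise unconstrained. The reduction of Theorem 5 does not preserve support or sign constraints, and it gives no saving when $C$ has rank $n$. We have not settled whether the case $p<q$ is hard in the strong sense.

## Appendix

We prove Theorem 14. It suffices to treat $q=p+1$, since zero rows can be appended to $C$. Constants in $O(\cdot)$ depend only on $p$. We construct a small complex system whose penalized design problem has exactly two optimal budgets, and then place scaled copies of it at distant frequencies.

**Step 1: the small system.** Let $e_1=3$ and $e_2=\dots=e_q=8$. Define
$$
c_i=e_i\sqrt{1+e_i}\in\{6,24\},\qquad w_i=(1+2e_i)/e_i^4,
$$
and put $C_0=\operatorname{diag}(c_i)$, $W_0=\operatorname{diag}(w_i)$. For $H\in\mathbb C^{q\times p}$, define $D\succeq0$ by $D+D^2=C_0HH^*C_0$. Then $X_H:=C_0(I+D)^{-1}C_0$ satisfies
$$
X_H+X_HHH^*X_H=C_0^2. \tag{14}
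$$
Diagonalize $D$ by a unitary matrix $(u_{il})$, with eigenvalues $d_l$. Since $\operatorname{rank}D\le p$, we may take $d_q=0$. Then
$$
\operatorname{trace}(W_0X_H)+\|H\|_F^2=\sum_{i,l}|u_{il}|^2\phi_i(d_l),\qquad\phi_i(d)=\frac{w_ic_i^2}{1+d}+\frac{d+d^2}{c_i^2}.
$$
Direct expansion gives
$$
\phi_i(d)-\phi_i(e_i)=\frac{(d-e_i)^2(d+2e_i+2)}{c_i^2(1+d)}.
$$
At $d=0$ this equals $2$ for every $i$. With $\varphi=2+\sum_i\phi_i(e_i)$, it follows that
$$
\eta(H):=\operatorname{trace}(W_0X_H)+\|H\|_F^2-\varphi\ \ge\ \frac1{576}\sum_{l\le p}\sum_i|u_{il}|^2(d_l-e_i)^2. \tag{15}
$$

Take $D=\operatorname{diag}(e_i)$ with one entry replaced by zero. This gives $\eta(H)=0$, and $\|H\|_F^2$ equals either
$$
\beta_0=p/8\qquad\text{or}\qquad\beta_1=\beta_0+5/24,
$$
depending on which entry is removed. Conversely, for sufficiently small $\eta=\eta(H)$,
$$
\operatorname{dist}\big(\|H\|_F^2,\{\beta_0,\beta_1\}\big)=O(\sqrt\eta). \tag{16}
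$$
To see this, put $\pi_l=|u_{1l}|^2$. By (15), for $l\le p$,
$$
\pi_l(d_l-3)^2+(1-\pi_l)(d_l-8)^2\le576\eta.
$$
Thus $(d_l,\pi_l)$ lies within $O(\sqrt\eta)$ of $(8,0)$ or of $(3,1)$. Since $\sum_l\pi_l\le1$, the second case occurs at most once. The contribution of $l$ to $\|H\|_F^2$ is
$$
(d_l+d_l^2)\Big(\frac{\pi_l}{36}+\frac{1-\pi_l}{576}\Big),
$$
which is $1/8+O(\sqrt\eta)$ in the first case and $1/3+O(\sqrt\eta)$ in the second. This proves (16).

**Step 2: the instance.** Subset Sum asks, for positive integers $a_1,\dots,a_N$ and $t\le\sigma:=\sum_ja_j$, whether some subset of the $a_j$ sums to $t$. It is NP-complete [6].

Let $\zeta=c/\sigma^2$ and $\omega=K\sigma^7$. The small rational $c>0$, and then the large integer $K$, will be chosen depending only on $p$. Compute rationals $\alpha_j>0$ with $a_j\le\alpha_j^2\le a_j+\zeta/N$, and put $\sigma'=\sum_j\alpha_j^2$. With $j=1,\dots,N$, define
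$$
A=\operatorname{diag}_j\begin{bmatrix}-\frac12I_q&-j\omega I_q\\ j\omega I_q&-\frac12I_q\end{bmatrix},\qquad W=\operatorname{diag}_j\frac{\alpha_j^4}2\begin{bmatrix}W_0&0\\0&W_0\end{bmatrix},
$$
$$
C=\big[\alpha_1^{-1}[C_0,C_0],\dots,\alpha_N^{-1}[C_0,C_0]\big],\qquad\frac\beta2=\beta_0\sigma'+\frac5{24}(t+\zeta).
$$
These data are rational of polynomial length, $A+A^T=-I$, and $\beta=O(\sigma)$.

In each block, change coordinates by the unitary matrix $2^{-1/2}\begin{bmatrix}I&I\\-\mathrm iI&\mathrm iI\end{bmatrix}$. The resulting blocks are indexed by $j=\pm1,\dots,\pm N$, and:

- the $j$-th diagonal block of $A$ is $(-\frac12+\mathrm ij\omega)I$;
- the $j$-th block of $C$ is a unimodular multiple of $C_0/\alpha_{|j|}$;
- $W$ is unchanged;
- a real $B$ has blocks $B_j=\alpha_jH_j$ and $B_{-j}=\overline{B_j}$ for $j\geq1$, where the $H_j\in\mathbb C^{q\times p}$ are arbitrary.

In particular, $\|B\|_F^2=2\sum_{j\ge1}\alpha_j^2\|H_j\|_F^2$. Let $X_d$ be block diagonal, with blocks $X_{H_j}/\alpha_j^2$ and their conjugates. Set $f_0(B)=\operatorname{trace}(WX_d)$ and $\Gamma=\varphi\sigma'-\beta/2$. By the definition of $\eta$,
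$$
f_0(B)=\Gamma+\sum_{j\ge1}\alpha_j^2\,\eta(H_j)+\tfrac12(\beta-\|B\|_F^2). \tag{17}
$$

**Step 3: decoupling.** Let $\|B\|_F^2\le\beta$ and $G=BB^*$. By (14), the matrix $E=\mathcal R_G(X_d)$ has zero diagonal blocks. Its other blocks are those of $C^*C-X_dGX_d$. Since $\|X_d\|\le576$ and $N\le\sigma$, we have $\|E\|_F=O(\sigma)$.

Define the Hermitian matrix $\Delta$ by
$$
\Delta_{jj}=0,\qquad\Delta_{jl}=-\frac{E_{jl}}{\mathrm i(j-l)\omega}\quad(j\ne l).
$$
Then $\|\Delta\|=O(\sigma/\omega)$, and
$$
\mathcal R_G(X_d+\Delta)=-\Delta-\Delta GX_d-X_dG\Delta-\Delta G\Delta
$$
has norm $O(\sigma^2/\omega)$. In Step 1 we have $\|D\|\le24\|H\|$, so $\|X_d^{-1}\|=O(\sigma^{3/2})$. Hence $X_d+\Delta\succeq0$ for large $K$.

Lemma 3, with $\mu=1/2$, now gives $\|X(G)-X_d\|=O(\sigma^3/\omega)$. Since $\operatorname{trace}W=O(\sigma^2)$, a sufficiently large $K$ ensures
$$
|f(B)-f_0(B)|=O(\sigma^5/\omega)\le\zeta/2 \tag{18}
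$$
for every feasible $B$.

**Step 4: the gap.** Suppose that $\sum_{j\in S}a_j=t$. Choose $H_j$ with $\eta(H_j)=0$, and with $\|H_j\|_F^2=\beta_1$ for $j\in S$ and $\|H_j\|_F^2=\beta_0$ otherwise. Then $0\le\frac12(\beta-\|B\|_F^2)\le\zeta$. By (17) and (18),
$$
J_p^*\le\Gamma+\tfrac32\zeta.
$$

Conversely, suppose that $J_p^*\le\Gamma+\frac52\zeta$. A minimizer then has $f_0(B)\le\Gamma+3\zeta$. All terms after $\Gamma$ in (17) are nonnegative, so $\eta(H_j)\le3\zeta$ for every $j$ and $\beta-\|B\|_F^2\le6\zeta$. Let $S$ be the set of $j$ for which $\|H_j\|_F^2$ is closer to $\beta_1$ than to $\beta_0$. By (16) and the definition of $\beta$,
$$
\Big|\sum_{j\in S}a_j-t\Big|=O(\sigma\sqrt\zeta)=O(\sqrt c).
$$
For small $c$ this integer is less than one, so it is zero.

Thus $J_p^*\le\Gamma+\frac32\zeta$ if the Subset Sum instance is solvable, and $J_p^*>\Gamma+\frac52\zeta$ otherwise. This proves NP-hardness. Since $J$ can be evaluated in polynomial time, as shown in the proof of Theorem 13, a design accurate to $\zeta/4$ would also decide the instance. ∎
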